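# BAHADUR OPTIMALITY OF LINEAR COMBINATIONS OF ORDER STATISTICS AT FIXED ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

Tests of a continuous distribution function (df) $F$ based on linear combinations of order statistics ($L$-tests) are compared with the Bahadur bound at a fixed alternative. For score functions that satisfy a strong law and a mild sign condition, the best slope is expressed through averages of quantile functions over a Kullback-Leibler ball. When arbitrary coefficients are allowed, every alternative has an optimal $L$-test if and only if $F$ has a log-concave density. When $F$ has a positive $C^2$ density on an interval, optimal $L$-tests exist for all alternatives whose log likelihood ratio has sufficiently small first and second derivatives if and only if $F$ satisfies a Poincaré inequality. Location and scale alternatives are treated as applications. In particular, no $L$-test is optimal against any nonzero shift of a Student distribution.

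*AMS subject classifications.* Primary 60F10; secondary 62G20, 62G30, 60E15.

*Key words and phrases.* Large deviations, linear combinations of order statistics, Bahadur efficiency, log-concavity, Poincaré inequality, transportation inequality.

## 1. Introduction and summary

Suppose that $X_1,X_2,\dots$ are independent with a common df. Write $X_{n:1}\le\dots\le X_{n:n}$ for the order statistics and $\hat F_n$ for the empirical df of the first $n$ of them. The hypothesis is that the common df is a given continuous $F$. An *$L$-test* rejects for large values of

$$L_n=\sum_{i=1}^n c_{ni}X_{n:i},\tag{1.1}$$

where the $c_{ni}$ are arbitrary real constants. The usual examples come from a *score function* $J\in L_1(0,1)$ by way of

$$L_n=T_J(\hat F_n),\qquad T_J(G)\equiv\int_0^1J(u)G^{-1}(u)\,du,\tag{1.2}$$

with $G^{-1}$ the left continuous inverse of $G$.

Let $p_n$ be the attained level, that is, $P_F(L_n\ge t)$ evaluated at $t=L_n$. Put $e_n\equiv-n^{-1}\log p_n$. The exact slope at an alternative $G$ is the a.s. limit of $2e_n$ under $G$, when this exists. Let $K(G,F)=\int\log(dG/dF)\,dG$ if $G\ll F$, and $K(G,F)=\infty$ otherwise. Every sequence of test statistics satisfies

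$$\limsup e_n\le K(G,F)\quad\text{a.s. under }G;\tag{1.3}$$

see Raghavachari (1970) or Theorem 7.5 of Bahadur (1971). We call a test *optimal at $G$* if $e_n\to K(G,F)$ a.s. under $G$, the value $\infty$ being allowed.

Groeneboom and Shorack (1981), cited below as GS (1981), found the large deviations of (1.2). Suppose that

$$J\ge0\text{ on some interval over which its integral is positive,}\tag{1.4}$$

$$\int_0^{1/2}|J(u)F^{-1}(e^{-c/u})|\,du+\int_{1/2}^1|J(u)F^{-1}(1-e^{-c/(1-u)})|\,du<\infty\quad\text{for all }c>0.\tag{1.5}$$

Their Corollary 3 states that

$$n^{-1}\log P_F(T_J(\hat F_n)\ge r)\to-\inf\{K(H,F):r\le T_J(H)<\infty\},\tag{1.6}$$

and that the limit is continuous in $r$. In their Example 3 they deduce that the efficiency of $J(u)=u(1-u)$ against a logistic shift tends to 1 as the shift tends to 0.

We keep the alternative fixed and let the statistic vary. *How large can the slope of an $L$-test be made, and for which $F$ does it reach the bound* (1.3)*?*

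Let $B_k\equiv\{H:K(H,F)\le k\}$, a compact set in the weak topology. Define

$$K_L(G,F)\equiv\inf\Big\{k:\ G^{-1}=\int H^{-1}\,d\pi(H)\text{ on }(0,1)\text{ for some probability measure }\pi\text{ on }B_k\Big\},\tag{1.7}$$

with $\inf\emptyset=\infty$. The integral exists by Proposition 1(i) below, and clearly $K_L\le K$. Let $\mathscr J(G)$ consist of those $J\in L_1(0,1)$ such that $J$ or $-J$ satisfies (1.4), $\int|JG^{-1}|<\infty$, and $T_J(\hat F_n)\to T_J(G)$ a.s. under $G$.

**THEOREM 1.** *Let $F$ be continuous and let $G$ be any df. The following hold a.s. under $G$.*

(i) *Every $J\in\mathscr J(G)$ gives $\limsup e_n\le K_L(G,F)$.*

(ii) *If $0\le k<K_L(G,F)$, some continuous $J\in\mathscr J(G)$ with compact support in $(0,1)$ gives $\liminf e_n\ge k$.*

(iii) *Some $L$-test of the form* (1.1) *gives $\liminf e_n\ge K_L(G,F)$.*

REMARK 1. Thus $2K_L(G,F)$ is the supremum of the slopes obtainable from $\mathscr J(G)$. Condition (1.5) is not needed. For arbitrary coefficients, Proposition 1(ii) gives the bound in (i) with $\pi$ restricted to finite support. We do not know whether that restriction can be dropped. All the negative results below about general $L$-tests use finite averages only.

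REMARK 2. Formula (1.6) for trimmed statistics is due to Groeneboom, Oosterhoff and Ruymgaart (1979). Later large and moderate deviation theorems include those of Boistard (2007), Gao and Zhao (2011), Gribkova (2017), and Miao and Ma (2021). These concern a given statistic. Nikitin (1995) describes the families for which various nonparametric tests are *locally* optimal. Kester (1985) and Kester and Kallenberg (1986) optimize the large deviation rates of location estimators. The closest analogue of our question is in Hájek (1974), where a suitable two-sample linear rank test is shown to attain the bound at a fixed alternative. For order statistics the answer depends on $F$.

**THEOREM 2.** *For a continuous df $F$ the following are equivalent.*

(i) *$F$ has a log-concave density.*

(ii) *$K_L(G,F)=K(G,F)$ for every df $G$.*

(iii) *For every df $G$, some $L$-test is optimal at $G$.*

REMARK 3. That (i) implies (ii) is a form of the displacement convexity of McCann (1997). It is also known that convexity of $K(\cdot,F)$ in the quantile function forces log-concavity; see Section 9.4 of Ambrosio, Gigli and Savaré (2005). Statement (iii) directly yields only convexity of the level sets. From this the standard argument gives convexity of $1/f$, where $f$ is the density. The Cauchy density has that property, so a further step is needed.

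We now turn to alternatives near $F$. Here log-concavity is no longer necessary, and a functional inequality takes its place. Call $F$ *smooth* if it is carried by an open interval $S$ and has there a density $f=e^{-V}$ with $V\in C^2(S)$. Let $N_\epsilon(F)$ be the set of df's $G$ with a density

$$g=e^{\ell}f,\qquad \ell\in C^2(S),\quad|\ell'|\le\epsilon,\quad|\ell''|\le\epsilon.\tag{1.8}$$

We say that $F$ satisfies a *Poincaré inequality* if, for some $C<\infty$,

$$\operatorname{Var}_F(h)\le C\int h'^2\,dF\quad\text{for all locally Lipschitz }h\in L_2(F).\tag{1.9}$$

For smooth $F$ with median $\mu$, this is equivalent to

$$\sup_{x\in S,\,x>\mu}(1-F(x))\int_\mu^x\frac{dy}{f(y)}<\infty\quad\text{and}\quad\sup_{x\in S,\,x<\mu}F(x)\int_x^\mu\frac{dy}{f(y)}<\infty;\tag{1.10}$$

see Muckenhoupt (1972) and Bobkov and Götze (1999).

**THEOREM 3.** *For a smooth df $F$ the following are equivalent.*

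(i) *$F$ satisfies a Poincaré inequality.*

(ii) *There is an $\epsilon>0$ such that, for every $G\in N_\epsilon(F)$, the test with score function*

$$J(u)=\ell'(G^{-1}(u))\tag{1.11}$$

*is optimal at $G$.*

(iii) *There is an $\epsilon>0$ such that, for every $G\in N_\epsilon(F)$, some $L$-test is optimal at $G$.*

REMARK 4. In (ii) the efficiency equals 1 at each fixed $G$; no limit $G\to F$ is taken. The number $\epsilon$ can be chosen to depend only on the constant in (1.9), and the score function (1.11) need not satisfy (1.5). Condition (1.10) allows any number of modes, but it excludes every $F$ without an exponential moment.

The following facts are used in the applications as well as in the proofs, so we establish them here.

**PROPOSITION 1.** (i) *If $H\in B_k$ and $0<u<1$, then*

$$F^{-1}(e^{-(k+1)/u})\le H^{-1}(u)\le F^{-1}(1-e^{-(k+1)/(1-u)}).\tag{1.12}$$

(ii) *If $G^{-1}$ is a convex combination of $H_1^{-1},\dots,H_m^{-1}$, then every $L$-test has $\limsup e_n\le\max_jK(H_j,F)$ a.s. under $G$.*

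(iii) *Suppose that $T_J(\hat F_n)$ converges a.s. to $T_J(G)$ under $G$ and to $T_J(H)>T_J(G)$ under $H$. Then this test has $\limsup e_n\le K(H,F)$ a.s. under $G$.*

(iv) *Let $F$ be smooth, $K(G,F)<\infty$, and let $\zeta$ be Lipschitz with compact support in $S$. Let $H_t$ be the df of $X+t\zeta(X)$, where $X$ has df $G$. As $t\to0$,*

$$K(H_t,F)=K(G,F)+tA_G(\zeta)+\tfrac12t^2Q_G(\zeta)+o(t^2),\tag{1.13}$$

*where*

$$A_G(\zeta)=\int(V'\zeta-\zeta')\,dG,\qquad Q_G(\zeta)=\int(V''\zeta^2+\zeta'^2)\,dG.$$

*If $Q_G$ is negative at two such functions with disjoint supports, then no $L$-test is optimal at $G$.*

PROOF. (i) The df $H$ is continuous, since $H\ll F$. Splitting the line at $x=H^{-1}(u)$ gives

$$k\ge-u\log F(x)-(1-u)\log(1-F(x))-\log2 .$$

Each of the first two terms on the right is nonnegative, and hence less than $k+1$. This is (1.12). It is the estimate behind condition (1.5) of GS (1981).

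(ii) Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$. Realize the samples from $G$ and $H_j$ as $G^{-1}(\xi_i)$ and $H_j^{-1}(\xi_i)$. The value of $L_n$ for $G$ is then a convex combination of its values for the $H_j$. So the attained level for $G$ is at least the smallest of the attained levels for the $H_j$. Now apply (1.3) to each $H_j$.

(iii) With the same construction, the value of $L_n$ for $G$ is eventually below its value for $H$. Apply (1.3) to $H$.

(iv) Let $\phi:S\to S$ be increasing and locally bi-Lipschitz, and let $H$ be the df of $\phi(X)$. Then $H^{-1}=\phi\circ G^{-1}$. A change of variables gives

$$K(H,F)=K(G,F)+\int[V(\phi(x))-V(x)-\log\phi'(x)]\,dG(x)\tag{1.14}$$

whenever the integral exists. Taylor's formula now yields (1.13).

If $Q_G$ is negative at two functions with disjoint supports, some nontrivial linear combination $\zeta$ of them has $A_G(\zeta)=0$, and necessarily $Q_G(\zeta)<0$. Then $K(H_{\pm t},F)<K(G,F)$ for small $t>0$. Since $G^{-1}=\frac12(H_t^{-1}+H_{-t}^{-1})$, part (ii) applies. □

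When $g=e^\ell f$ with $\ell\in C^2(S)$, put $\Phi=\zeta g$. Integration by parts gives $\int\Phi'^2/g=\int[\zeta'^2+(V-\ell)''\zeta^2]\,g$, and so

$$A_G(\zeta)=\int\ell'\zeta\,dG,\qquad Q_G(\zeta)=\int\frac{\Phi'^2+\ell''\Phi^2}{g}\,dx.\tag{1.15}$$

## 2. Applications to location alternatives

In this section $F$ is smooth with $S=\mathbb R$, and $F_\theta=F(\cdot-\theta)$. For $G=F_\theta$ we have $\ell=V-V(\cdot-\theta)$, and (1.11) becomes

$$J_\theta(u)=V'(F^{-1}(u)+\theta)-V'(F^{-1}(u)).\tag{2.1}$$

Theorem 3 has the following immediate consequence.

**COROLLARY 1.** *Suppose that $F$ satisfies a Poincaré inequality and that $V''$ is bounded and Lipschitz. Then the test with score function $J_\theta$ is optimal at $F_\theta$ for all sufficiently small $|\theta|$.*

EXAMPLE 1. (Normal mixtures.) Let $F$ be the df of $X=M+Z$, where $M$ is bounded and $Z$ is an independent standard normal variable. Then

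$$V'(x)=x-E(M\mid X=x),\qquad V''(x)=1-\operatorname{Var}(M\mid X=x),$$

and $-V'''$ is the conditional third cumulant of $M$. So $V''$ and $V'''$ are bounded. Since $V'(x)\operatorname{sgn}x\ge1$ for large $|x|$, condition (1.10) holds. Corollary 1 therefore applies, however many modes $F$ has.

The restriction to small shifts cannot be removed. Let $M$ be uniform on $\{-2m,0,2m\}$, take $G=F_m$, and put $\zeta_\pm(x)=(1-|x\mp m|)_+$. On the supports of $\zeta_\pm$ the density of $G$ lies between two positive constants that do not depend on $m$. The integral of $\operatorname{Var}(M\mid X=x)$ over $|x\mp m|\le\frac12$ is the increment of $E(M\mid X=x)$ there, which is $2m+o(1)$. Hence $Q_G(\zeta_\pm)\to-\infty$ as $m\to\infty$. By Proposition 1(iv), no $L$-test is optimal at $F_m$ when $m$ is large.

For Student distributions the failure occurs at every shift.

**COROLLARY 2.** *Let $f(x)$ be proportional to $(1+x^2)^{-(\nu+1)/2}$, where $\nu>0$. For each $\theta\ne0$, no $L$-test is optimal at $F_\theta$.*

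REMARK 5. This includes the Cauchy distribution, for which Chernoff, Gastwirth and Johns (1967) exhibit a linear combination of order statistics that is an asymptotically efficient estimator of location.

The score function (2.1) depends on $\theta$. We next determine when such dependence can be avoided. Call $F$ *log-gamma* if $e^{\kappa X}$ has a gamma distribution, of any shape and scale, for some $\kappa\neq0$. The Gumbel distributions are of this type.

**COROLLARY 3.** *Suppose that $K(F_\theta,F)<\infty$ for $0<\theta<\theta_0$. A single $L$-test is optimal at all these $F_\theta$ if and only if $F$ is normal or log-gamma. In these two cases the score functions $J\equiv1$ and $J(u)=\exp(\kappa F^{-1}(u))$, respectively, are optimal for every $\theta>0$.*

EXAMPLE 2. (Logistic shifts.) Here $V'=2F-1$. For $\theta>0$, the function (2.1) is a positive multiple of

$$\frac{u(1-u)}{1+(e^\theta-1)u}.\tag{2.2}$$

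It is optimal at $F_\theta$ for every $\theta>0$; this is shown in the proof of Corollary 3.

Its limit $J(u)=u(1-u)$, the score function in Example 3 of GS (1981), is optimal at no $G=F_\theta$ with $\theta>0$. Indeed, $J$ and $J_\theta$ are linearly independent, so by (1.15) some $\zeta$ has

$$\int J(G(x))\zeta(x)\,dG(x)>0>A_G(\zeta).$$

For small $t>0$ we then have $T_J(H_t)>T_J(G)$ and $K(H_t,F)<K(G,F)$. Proposition 1(iii) applies, because $J$ is bounded and both df's have finite means.

## 3. Applications to scale alternatives

Formula (1.7) also measures how much is lost. Let $G_\sigma=F(\cdot/\sigma)$. Let $\operatorname{eff}(\sigma)$ be the supremum of $c/K(G_\sigma,F)$ over all $c$ such that some $L$-test has $\liminf e_n\ge c$ a.s. under $G_\sigma$. The coefficients are arbitrary and may depend on $\sigma$.

**COROLLARY 4.** *As $\sigma\to\infty$, both $\operatorname{eff}(\sigma)$ and $K_L(G_\sigma,F)/K(G_\sigma,F)$ converge*

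(i) *to $\frac12$, if $F$ is any of the Student df's of Corollary 2;*

(ii) *to $p\,\Gamma(1+1/p)^p$, if $F(x)=1-\exp(-x^p)$ for $x>0$, with $0<p<1$.*

TABLE 1. *Limiting best efficiency of $L$-tests for Weibull scale alternatives.*

| $p$ | $\ge1$ | $2/3$ | $1/2$ | $1/3$ | $1/4$ | $1/10$ | $\downarrow0$ |
|---|---|---|---|---|---|---|---|
| limit | 1 | .806 | .707 | .606 | .553 | .453 | .368 |

The entry for $p\ge1$ comes from Theorem 2 and holds for each $\sigma\neq1$.

REMARK 6. The value $\frac12$ has a simple explanation. In terms of quantile functions, stretching both tails is the average of stretching each one about twice as far. With polynomial tails the extra factor 2 changes the Kullback-Leibler number by a bounded amount. By Proposition 1(ii), an $L$-test therefore collects the evidence from only one tail.

## 4. Proofs

We use the weak-topology form of Sanov's theorem and the variational formula for $K$, in particular the inequality $\int h\,dH\le K(H,F)+\log\int e^h\,dF$. These, and the compactness of $B_k$, are in Section 6.2 of Dembo and Zeitouni (1998).

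PROOF OF THEOREM 1. (i) Suppose that $G^{-1}=\int H^{-1}d\pi$ with $\pi$ on $B_k$. By monotonicity,

$$\int|H^{-1}(u)-H^{-1}(\tfrac12)|\,d\pi(H)=|G^{-1}(u)-G^{-1}(\tfrac12)|.$$

Also $H^{-1}(\frac12)$ is bounded on $B_k$ by (1.12). Fubini's theorem thus gives $T_J(G)=\int T_J(H)\,d\pi(H)$. Hence some $H\in B_k$ has $\int|JH^{-1}|<\infty$ and $T_J(H)\ge T_J(G)$. Fix $\epsilon>0$. We modify $H$ twice.

First we displace some mass, as in Groeneboom, Oosterhoff and Ruymgaart (1979). Suppose that $J$ satisfies (1.4) on $(u_1,u_2)$, where we may take $0<u_1<u_2<1$. Let $b$ be Lipschitz, positive on $(u_1,u_2)$ and zero elsewhere. Replace $H$ by $H-tb(H)$ with $t>0$ small. The quantile function increases strictly on $(u_1,u_2)$ and is unchanged elsewhere. The density of the new df with respect to $H$ tends to 1 uniformly as $t\to0$. If $-J$ satisfies (1.4), take $t<0$ instead. We may therefore assume that

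$$T_J(H)>T_J(G),\qquad K(H,F)<k+\epsilon.\tag{a}$$

Next define $H_\delta$ by $H_\delta^{-1}(u)=H^{-1}(\delta+(1-2\delta)u)$. This is $H$ conditioned on a bounded interval of probability $1-2\delta$, so $K(H_\delta,F)\to K(H,F)$ as $\delta\downarrow0$. Since $|H_\delta^{-1}|\le|H^{-1}|+|H^{-1}(\frac12)|$, we also have $T_J(H_\delta)\to T_J(H)$. Thus (a) holds for a df of bounded support. Under such a df the strong law for $T_J(\hat F_n)$ follows by dominated convergence. Proposition 1(iii) gives $\limsup e_n\le k+\epsilon$.

(ii) Let $\mathscr C$ be the space of continuous functions with compact support in $(0,1)$. For $J\in\mathscr C$ the functional $T_J$ is weakly continuous on the set of all df's. In particular, every nonzero $J\in\mathscr C$ belongs to $\mathscr J(G)$.

As $\pi$ ranges over the probability measures on $B_k$, the points $(\int T_J\,d\pi)_{J\in\mathscr C}$ form a compact convex subset of the product space $\mathbb R^{\mathscr C}$. The point $(T_J(G))_{J\in\mathscr C}$ is not in this set. Otherwise $G^{-1}=\int H^{-1}d\pi$ would hold a.e., and then everywhere by left continuity, contrary to $k<K_L(G,F)$.

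A continuous linear functional on $\mathbb R^{\mathscr C}$ involves finitely many coordinates, and $T_J$ is linear in $J$. The Hahn-Banach theorem therefore provides $J\in\mathscr C$ and $r$ with

$$\sup_{H\in B_k}T_J(H)<r<T_J(G).\tag{b}$$

The set $\{H:T_J(H)\ge r\}$ is closed and misses $B_k$. By Sanov's theorem,

$$\limsup n^{-1}\log P_F(T_J(\hat F_n)\ge r)\le-k.$$

Under $G$ we have $T_J(\hat F_n)\ge r$ eventually a.s., and (ii) follows.

(iii) We may assume that $K_L(G,F)>0$. Let $k_j\ge0$ increase strictly to $K_L(G,F)$, and let $J_j,r_j$ satisfy (b) with $k=k_{j+1}$. Choose $n_1<n_2<\cdots$ so that

$$P_F(T_{J_j}(\hat F_n)\ge r_j)\le e^{-nk_j}\ \text{ for }n\ge n_j,\qquad P_G(T_{J_j}(\hat F_n)<r_j\text{ for some }n\ge n_j)\le2^{-j}.$$

Take $L_n=T_{J_j}(\hat F_n)$ for $n_j\le n<n_{j+1}$, and apply the Borel-Cantelli lemma. □

PROOF OF THEOREM 2. Assume (i). For a continuous df $H$ and $m$ a power of 2, put $x_j=H^{-1}(j/m)$ for $0<j<m$, with $x_0=-\infty$ and $x_m=\infty$. Let

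$$K_m(H)=-m^{-1}\sum_{j=1}^m\log\{m[F(x_j)-F(x_{j-1})]\}.$$

This is the Kullback-Leibler number for the partition with end points $x_j$. These partitions generate the same $\sigma$-field as the map $x\mapsto H(x)$, which separates points outside the $H$-null union of the intervals on which $H$ is constant. Hence $K_m(H)\uparrow K(H,F)$.

By Prékopa (1971), the logarithm of the $F$-probability of an interval is concave in its end points. So $K_m$ is convex in $(x_1,\dots,x_{m-1})$. If $G^{-1}=\int H^{-1}d\pi$ with $\pi$ on $B_k$, then $G^{-1}$ is strictly increasing and $G$ is continuous. Applying Jensen's inequality to $K_m$ and letting $m\to\infty$, we obtain

$$K(G,F)\le\int K(H,F)\,d\pi(H)\le k.\tag{4.1}$$

This proves (ii). Statement (iii) follows from (ii) by Theorem 1(iii) and (1.3).

Assume (iii). By Proposition 1(ii),

$$K(G,F)\le K(H_1,F)\vee K(H_2,F)\quad\text{if }G^{-1}=\lambda H_1^{-1}+(1-\lambda)H_2^{-1},\quad 0<\lambda<1.\tag{a}$$

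Let $H_i$ be $F$ conditioned on a compact set $A_i$ of positive probability. Then $K(H_i,F)=-\log P_F(A_i)$. The df $G$ in (a) is carried by $A=\lambda A_1+(1-\lambda)A_2$, so $K(G,F)\ge-\log P_F(A)$. Thus

$$P_F(\lambda A_1+(1-\lambda)A_2)\ge P_F(A_1)\wedge P_F(A_2).$$

By the theorem of Borell (1975), a nondegenerate law on $\mathbb R$ with this property is carried by an open interval $S$ and has there a positive density $f$ with $1/f$ convex. In particular, $V=-\log f$ is continuous on $S$.

Suppose that $V$ is not convex. Then it is not midpoint convex. Hence, for some $m$, some $d>0$ and some small $h>0$, the averages $V_h(x)=h^{-1}\int_x^{x+h}V$ satisfy

$$\Delta\equiv\tfrac12[V_h(m+d)+V_h(m-d)]-V_h(m)<0,\tag{b}$$

with $[m-d,m+d+h]\subset S$. Choose $c\in S$ with $c>m+d+h$, and put

$$\omega(y)=y^{-1}\int_c^{c+y}V-\log y.$$

This function is continuously differentiable and tends to $\infty$ as $y\downarrow0$. Fix $w>0$ with $c+w\in S$ and $\omega'(w)\ne0$.

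Let $H_{x,y}$ spread mass $p$ uniformly over $[x,x+h]$ and mass $1-p$ uniformly over $[c,c+y]$. Its quantile function is affine in $(x,y)$, and

$$K(H_{x,y},F)=pV_h(x)+(1-p)\omega(y)+\text{a term free of }(x,y).$$

Put $\beta=[V_h(m+d)-V_h(m-d)]/(2\omega'(w))$. For both choices of sign,

$$K(H_{m\pm d,\,w\mp p\beta},F)-K(H_{m,w},F)=p\Delta+o(p)\quad\text{as }p\downarrow0.$$

By (b), this contradicts (a) with $\lambda=\frac12$ when $p$ is small. □

For Theorem 3 we need a transportation inequality. Let $\alpha(z)=z^2/2$ for $|z|\le1$ and $\alpha(z)=|z|-\frac12$ otherwise. If an absolutely continuous $G$ satisfies a Poincaré inequality, then there is a $\gamma>0$, depending only on the Poincaré constant, such that

$$\gamma\inf E\sum_{i=1}^n\alpha(X_i-Y_i)\le K(P,G^n)\tag{4.2}$$

for all $n$ and all laws $P$ on $\mathbb R^n$. Here $G^n$ is the product law, and the infimum is over couplings of $X\sim P$ and $Y\sim G^n$. The case $n=1$ is in Section 5 of Bobkov, Gentil and Ledoux (2001). The general case follows by tensorization; see Section 1 of Gozlan and Léonard (2010). We apply (4.2) to the cost of transporting the empirical df to $G$, a function of the sample that is used in a related way by Gozlan (2009).

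PROOF OF THEOREM 3. Clearly (ii) implies (iii).

*Proof that* (i) *implies* (ii). Let $C$ be as in (1.9), and let $G\in N_\epsilon(F)$ with $C\epsilon^2\le1$. We first repeat a known perturbation argument (compare Cattiaux and Guillin (2022)). Given a bounded locally Lipschitz $h$, choose $c$ so that $(h-c)e^{\ell/2}$ has $F$-mean zero. Then (1.9) gives

$$\int(h-c)^2dG\le C\int[h'+\tfrac12(h-c)\ell']^2dG\le2C\int h'^2dG+\tfrac12\int(h-c)^2dG.$$

By truncation, $G$ satisfies a Poincaré inequality with constant $4C$, and in particular it has a finite variance. So (4.2) holds with $\gamma$ depending only on $C$. We now also require $8\epsilon\le\gamma$.

For a sample $x=(x_1,\dots,x_n)$ with empirical df $\hat F_n$, put

$$W(x)=n\int_0^1\alpha(\hat F_n^{-1}(u)-G^{-1}(u))\,du.$$

The function $\alpha$ is convex and satisfies $\alpha(y+z)\le2\alpha(y)+2\alpha(z)$. Matching two samples in increasing order minimizes a convex cost. Therefore

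$$W(x)\le2W(y)+2\sum_{i=1}^n\alpha(x_i-y_i).$$

With (4.2) this gives $\frac\gamma2E_PW\le\gamma E_GW+K(P,G^n)$ for every $P$. By the variational formula,

$$\log E_Ge^{\gamma W/2}\le\gamma E_GW\le\gamma n\,E_G\int|\hat F_n-G|\,dx=o(n).\tag{a}$$

The last step holds because $G$ has a finite mean.

By (1.8), for $x,y\in S$,

$$|\ell(x)-\ell(y)-\ell'(y)(x-y)|\le\tfrac12\epsilon(x-y)^2\wedge2\epsilon|x-y|\le4\epsilon\,\alpha(x-y).$$

Put $x=\hat F_n^{-1}(u)$ and $y=G^{-1}(u)$, and integrate over $u$. With $J$ as in (1.11), we get

$$n[T_J(\hat F_n)-T_J(G)]\le\sum_{i=1}^n\ell(X_i)-nK(G,F)+4\epsilon W.$$

Changing the measure from $F$ to $G$ and using (a),

$$E_F\exp\{n[T_J(\hat F_n)-T_J(G)]\}\le e^{-nK(G,F)}E_Ge^{4\epsilon W}\le e^{-nK(G,F)+o(n)}.$$

Markov's inequality now yields

$$e_n\ge K(G,F)+T_J(\hat F_n)-T_J(G)-o(1).$$

Under $G$ we have $|T_J(\hat F_n)-T_J(G)|\le\epsilon\int|\hat F_n-G|\,dx\to0$ a.s. Together with (1.3), this proves (ii).

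*Proof that* (iii) *implies* (i). Let $\epsilon$ be as in (iii), let $b$ be the right end point of $S$, and write $\bar F=1-F$. By reflection it is enough to prove the first half of (1.10). We shall obtain inequalities of the form

$$\int\frac{\Phi'^2+\ell''\Phi^2}{g}\,dx\ge0,\qquad g=e^\ell f,\tag{b}$$

for Lipschitz $\Phi$ of compact support. Adding a constant to $\ell$ does not affect (b).

We note one consequence in advance. Let $w<x<y<z$. Suppose that (b) holds for all $\Phi$ supported in $[w,z]$, that $\ell''\le0$ on $[w,z]$, and that $\ell''=-\eta$ on $[x,y]$. Take $\Phi=1$ on $[x,y]$ and $\Phi(w)=\Phi(z)=0$, with $\Phi'$ proportional to $g$ on each of the two outer intervals. Then

$$\eta\int_x^y\frac1g\le\Big(\int_w^xg\Big)^{-1}+\Big(\int_y^zg\Big)^{-1}.\tag{c}$$

*Case 1: $b<\infty$.* Choose $G\in N_\epsilon(F)$ with $\ell$ bounded and $\ell''=-\eta<0$ near $b$. By Proposition 1(iv) and (1.15), inequality (b) cannot fail for two functions $\Phi$ with disjoint supports. Hence, for some $x_0<b$, it holds for all $\Phi$ with compact support in $[x_0,b)$. We may assume that $\ell''=-\eta$ there.

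In (c), fix $w=x_0$ and $x$, and let $z\uparrow b$. Since $g/f$ is bounded above and away from zero, $\bar F(y)\int_x^y1/f$ is bounded in $y$. This is the first half of (1.10).

*Case 2: $b=\infty$.* Put $\eta=\epsilon/4$. Choose $\lambda\in C^2(\mathbb R)$ with

$$\lambda=0\text{ on }[3,\infty),\qquad\lambda''=0\text{ on }(-\infty,0],\qquad\lambda''=-\eta\text{ on }[1,2],\qquad-\eta\le\lambda''\le0 .$$

Then $\lambda\le0$ and $0\le\lambda'\le3\eta$. We claim that there is an $x_0\in S$ such that

$$\text{(b) holds for every translate }\ell=\lambda(\cdot-x)\text{ and every }\Phi\text{ with compact support in }[x_0,\infty).\tag{d}$$

Otherwise (b) fails for two pairs $(x_i,\Phi_i)$, with $\Phi_1,\Phi_2$ supported in compact intervals $I_1,I_2\subset S$ more than 4 apart. Let $\chi_i$ be a $C^1$ function that equals 1 on $I_i$, vanishes at distance 2 or more from $I_i$, and satisfies $0\le\chi_i\le1$ and $|\chi_i'|\le1$. Define $\ell$ by

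$$\ell'=\chi_1\lambda'(\cdot-x_1)+\chi_2\lambda'(\cdot-x_2).$$

This $\ell$ is bounded, with $|\ell'|\le3\eta$ and $|\ell''|\le4\eta$. After normalization it defines a $G\in N_\epsilon(F)$. On $I_i$ it differs from $\lambda(\cdot-x_i)$ by a constant, so $Q_G(\Phi_i/g)<0$ for $i=1,2$. By Proposition 1(iv) this contradicts (iii), and (d) is proved.

We next show that $\bar F$ decreases geometrically. Fix $x$ and $z>x_0$. Let $g$ be the probability density on $[x_0,z]$ proportional to $e^{\lambda(\cdot-x)}f$, and put $s=\lambda'(\cdot-x)$. With moments taken under $g$, let $\Phi(y)=\int_{x_0}^y(s-Es)g$ on $[x_0,z]$, and $\Phi=0$ elsewhere. Then

$$\int\Phi'^2/g=\operatorname{Var}s,\qquad\int s'\Phi=-\operatorname{Var}s .$$

Since $s'\le0$ and $\Phi^2/g\ge2\Phi-g$, statement (d) gives $0\le\operatorname{Var}s-2\operatorname{Var}s-Es'$. Letting $z\to\infty$, we obtain

$$\operatorname{Var}_x\lambda'(Y-x)\le-E_x\lambda''(Y-x),\tag{e}$$

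where $Y$ has density proportional to $e^{\lambda(\cdot-x)}f$ on $[x_0,\infty)$.

Put $m(x)=E_x\lambda'(Y-x)$. Differentiation under the integral sign shows that $m'(x)$ is the right side of (e) minus the left side. Hence $m(x)\ge m(x_0)>0$ for $x\ge x_0$. Now $\lambda'(Y-x)=0$ when $Y>x+3$, so (e) gives

$$m(x_0)^2P_x(Y>x+3)\le\eta\,P_x(x<Y<x+3).$$

Because $\lambda\le0$, with equality on $[3,\infty)$, it follows that $m(x_0)^2\bar F(x+3)\le\eta[\bar F(x)-\bar F(x+3)]$. That is,

$$\bar F(x+3)\le q\bar F(x)\quad\text{for }x\ge x_0,\qquad q\equiv\frac{\eta}{\eta+m(x_0)^2}<1.\tag{f}$$

Finally let $x\ge x_0+4$. Apply (c) at the points $x-4,\ x-1,\ x,\ x+3$, with $\ell=\lambda(\cdot-x+2)$. On $[x-4,x+3]$ we have $e^{-15\eta}\le g/f\le1$. By (f), each outer interval has $F$-probability at least $(1-q)\bar F(x)$. Thus

$$\int_{x-1}^x\frac1f\le\frac{C_1}{\bar F(x)},\qquad C_1\equiv\frac{2e^{15\eta}}{1-q}.$$

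Using (f) again, we find that $\bar F(x)\int_{x-j-1}^{x-j}1/f\le C_1q^{\lfloor j/3\rfloor}$ for all integers $j\ge0$ with $x-j\ge x_0+4$. Summation over $j$ gives the first half of (1.10), since $1/f$ is integrable on compact subsets of $S$. □

PROOF OF COROLLARY 2. By symmetry let $\theta>0$. Up to a constant, $V(x)=\frac12(\nu+1)\log(1+x^2)$. So $V'$ is bounded, and $V''(x)\sim-(\nu+1)x^{-2}$ as $|x|\to\infty$. For large $A$ put

$$\zeta(x)=(-A-x)_+,\qquad\delta=F(-A),\qquad t=A^{-2},\qquad p=\delta A^{-4},\qquad M=t(1-p)/p .$$

Note that $\delta$ is of exact order $A^{-\nu}$. The maps

$$\phi_1(x)=x+\frac{\theta}{1-p}+t\zeta(x),\qquad\phi_2(x)=x-M\zeta(x)$$

are increasing, and $(1-p)\phi_1(x)+p\phi_2(x)=x+\theta$. Let $H_i$ be the df of $\phi_i(X)$, where $X$ has df $F$. By Proposition 1(ii), it suffices to show that $K(H_i,F)<K(F_\theta,F)$ for $i=1,2$.

Since $|\phi_2(x)|\le(1+M)|x|$, formula (1.14) gives $K(H_2,F)\le\nu\delta\log(1+M)$. This tends to 0 as $A\to\infty$.

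In formula (1.14) for $H_1$, replacing $\theta/(1-p)$ by $\theta$ causes an error $O(p)$. For $x<-A$ we have $\zeta(x)\le|x|$, and $V''=O(x^{-2})$ between $x+\theta$ and $x+\theta+t\zeta(x)$. Moreover $\int V'\zeta\,dF=\int\zeta'\,dF=-\delta$. Taylor's formula therefore yields

$$K(H_1,F)-K(F_\theta,F)=t\int[V'(x+\theta)-V'(x)]\zeta(x)\,dF(x)+O(t^2\delta+p).$$

For large $A$ the integrand is nonpositive. The interval $[-3A,-2A]$ alone contributes at most $-c\delta/A$ to the integral, where $c>0$ does not depend on $A$. The right side is thus at most $-c\delta A^{-3}+O(\delta A^{-4})$, which is negative for large $A$. □

PROOF OF COROLLARY 3. Suppose that one $L$-test is optimal at $F_\theta$ for all $0<\theta<\theta_0$. Put $d_\theta=V'(\cdot+\theta)-V'$. This function does not vanish identically, since otherwise $V$ would be linear plus periodic and $f$ would not be integrable.

Let $\zeta$ be Lipschitz with compact support, and let $H_{\theta,t}$ be the df of $X+\theta+t\zeta(X)$, where $X$ has df $F$. By (1.13) and (1.15),

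$$K(H_{\theta,t},F)=K(F_\theta,F)+t\int d_\theta\zeta\,dF+O(t^2).$$

Suppose that $d_\theta$ is not a positive multiple of $d_\tau$, where $\theta,\tau\in(0,\theta_0)$. Then some $\zeta$ has $\int d_\theta\zeta\,dF<0<\int d_\tau\zeta\,dF$. For small $t>0$,

$$K(H_{\theta,t},F)<K(F_\theta,F),\qquad K(H_{\tau,-t},F)<K(F_\tau,F).\tag{a}$$

Construct samples from these four df's out of one sequence $X_1,X_2,\dots$ with df $F$. If $\sum c_{ni}\zeta(X_{n:i})\ge0$, the attained level for $F_\theta$ is at least that for $H_{\theta,t}$. If the sum is negative, the attained level for $F_\tau$ is at least that for $H_{\tau,-t}$. One of these cases occurs infinitely often. By (1.3) and (a), the test cannot be optimal at both $F_\theta$ and $F_\tau$.

Hence $d_\theta(x)=c(\theta)j(x)$ for $0\le\theta<\theta_0$, with a fixed function $j\not\equiv0$. The factor $c$ is $C^1$, and $V''(x+\theta)=c'(\theta)j(x)$. Since $V''\not\equiv0$, we have $c'(0)\ne0$ and

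$$V''(x+\theta)=\frac{c'(\theta)}{c'(0)}\,V''(x).$$

The ratio is continuous and multiplicative in $\theta$, so $V''(x)=Be^{\kappa x}$ for some constants $B,\kappa$. Integrability of $f$ forces $B>0$. Thus $F$ is normal if $\kappa=0$ and log-gamma otherwise.

For the converse, the sample mean gives the likelihood ratio test when $F$ is normal. We treat the log-gamma case together with the logistic score function (2.2). Let $G=F_\theta$ with $\theta>0$. In both cases $F$ is log-concave, and $J$ is positive, square integrable, and satisfies $\ell'\circ G^{-1}=cJ$ for some $c>0$.

Condition (1.5) also holds. Let $v$ denote the distance from $u$ to the nearer end of $(0,1)$. In the logistic case the integrands in (1.5) are bounded. In the log-gamma case with shape $a$, they are $O(v^{1/a-1})$ at one end and $O(\log^2v)$ at the other.

Let $K(H,F)<\infty$ and put $H_t^{-1}=(1-t)G^{-1}+tH^{-1}$. By (4.1) and the variational formula,

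$$(1-t)K(G,F)+tK(H,F)\ge K(H_t,F)\ge\int_0^1\ell(H_t^{-1}(u))\,du,$$

with equality at $t=0$. Differentiation at $t=0$ gives

$$K(H,F)-K(G,F)\ge c\,[T_J(H)-T_J(G)].\tag{b}$$

In the logistic case the differentiation is justified because $\ell$ is Lipschitz and $H$ has a finite mean. In the log-gamma case $\ell$ is affine in $e^{\kappa x}$, so the difference quotients lie between $\ell(H^{-1})-\ell(G^{-1})$ and $cJ\cdot(H^{-1}-G^{-1})$. The first of these is integrable because $e^{\kappa X}$ has an exponential moment under $F$. The second is integrable by (1.5) and (1.12).

By (b), the infimum in (1.6) at $r=T_J(G)$ equals $K(G,F)$. Under $G$ we have $\hat F_n^{-1}\to G^{-1}$ in $L_2(0,1)$ a.s., and so $T_J(\hat F_n)\to T_J(G)$ a.s. Optimality follows from (1.6) and the continuity of its limit. □

PROOF OF COROLLARY 4. Suppose that $G_\sigma^{-1}$ is a convex combination of finitely many $H_j^{-1}$. Theorem 1(iii) and Proposition 1(ii) give

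$$K_L(G_\sigma,F)\le\operatorname{eff}(\sigma)K(G_\sigma,F)\le\max_jK(H_j,F).\tag{a}$$

We bound the first member from below and the last from above. Let $X$ have df $F$.

(i) By (1.14), $K(G_\sigma,F)=\nu\log\sigma+O(1)$. Let $H_\pm$ be the df of $X+2(\sigma-1)X1_{[\pm X>0]}$. Then $G_\sigma^{-1}=\frac12(H_+^{-1}+H_-^{-1})$, and by symmetry

$$K(H_\pm,F)=\tfrac12K(G_{2\sigma-1},F)=\tfrac12\nu\log\sigma+O(1).$$

On the other hand, (1.12) is preserved by averaging. So for fixed $u>\frac12$,

$$K_L(G_\sigma,F)+1\ge-(1-u)\log[1-F(\sigma F^{-1}(u))]=(1-u)\nu\log\sigma+O(1).$$

Let $\sigma\to\infty$ and then $u\downarrow\frac12$.

(ii) Here $X^p$ is standard exponential, and $K(G_\sigma,F)=\sigma^p-1-p\log\sigma$. For $R\ge0$ on $(0,1)$, write $\|R\|=(\int_0^1R^p\,du)^{1/p}$. For a df $H$ on $(0,\infty)$ put

$$T(H)=\int_0^\infty(1-H)^{1/p}dx=p^{-1}\int_0^1(1-u)^{1/p-1}H^{-1}(u)\,du,$$

and let $m=T(F)=p^{1/p}\Gamma(1+1/p)$. We must show that the limit is $m^p$.

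The reverse Minkowski inequality, applied to $H^{-1}=\int_0^\infty1_{[H^{-1}>x]}dx$, gives $T(H)\le\|H^{-1}\|$. For $H\in B_k$ and $0<s<1$, the variational formula gives $s\|H^{-1}\|^p\le k-\log(1-s)$. Since $T$ is linear in $H^{-1}$ and $T(G_\sigma)=\sigma m$, it follows that

$$K_L(G_\sigma,F)\ge s(\sigma m)^p+\log(1-s).\tag{b}$$

For the upper bound, cut $F^{-1}$ into the layers

$$R_j=(F^{-1}-jh)_+\wedge h\quad(0\le j<N),\qquad R_N=(F^{-1}-Nh)_+ .$$

We have $\|R_j\|\le h(1-F(jh))^{1/p}$ for $j<N$, and $\|R_N\|\to0$ as $N\to\infty$. Given $\epsilon>0$, we can therefore fix $h$ and $N$ so that $m'\equiv\sum_j\|R_j\|\le m+\epsilon$. Put

$$\pi_j=\|R_j\|/m',\qquad H_j^{-1}=F^{-1}+(\sigma-1)R_j/\pi_j .$$

Then $\sum\pi_jH_j^{-1}=G_\sigma^{-1}$, and $\|H_j^{-1}\|^p\le1+(\sigma m')^p$.

Each $H_j$ is the df of $\phi_j(X)$ for a Lipschitz map with $\phi_j'\ge1$. Also $V(x)=x^p+(1-p)\log x-\log p$. Formula (1.14), with Jensen's inequality for the logarithmic term, gives

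$$K(H_j,F)\le\int V\,dH_j-\int V\,dF\le(\sigma m')^p+O(\log\sigma).\tag{c}$$

Insert (b) and (c) in (a), divide by $K(G_\sigma,F)$, and let $\sigma\to\infty$. Then let $s\uparrow1$ and $\epsilon\downarrow0$. □

## REFERENCES

[1] AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2005). *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, Basel.

[2] BAHADUR, R. R. (1971). *Some Limit Theorems in Statistics.* SIAM, Philadelphia.

[3] BOBKOV, S. G., GENTIL, I. and LEDOUX, M. (2001). Hypercontractivity of Hamilton-Jacobi equations. *J. Math. Pures Appl.* **80** 669–696.

[4] BOBKOV, S. G. and GÖTZE, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* **163** 1–28.

[5] BOISTARD, H. (2007). Large deviations for L-statistics. *Statist. Decisions* **25** 89–125.

[6] BORELL, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* **6** 111–136.

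[7] CATTIAUX, P. and GUILLIN, A. (2022). Functional inequalities for perturbed measures with applications to log-concave measures and to some Bayesian problems. *Bernoulli* **28** 2294–2321.

[8] CHERNOFF, H., GASTWIRTH, J. L. and JOHNS, M. V. (1967). Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation. *Ann. Math. Statist.* **38** 52–72.

[9] DEMBO, A. and ZEITOUNI, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[10] GAO, F. and ZHAO, X. (2011). Delta method in large deviations and moderate deviations for estimators. *Ann. Statist.* **39** 1211–1240.

[11] GOZLAN, N. (2009). A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probability* **37** 2480–2498.

[12] GOZLAN, N. and LÉONARD, C. (2010). Transport inequalities. A survey. *Markov Process. Related Fields* **16** 635–736.

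[13] GRIBKOVA, N. (2017). Cramér type large deviations for trimmed L-statistics. *Probab. Math. Statist.* **37** 101–118.

[14] GROENEBOOM, P., OOSTERHOFF, J. and RUYMGAART, F. H. (1979). Large deviation theorems for empirical probability measures. *Ann. Probability* **7** 553–586.

[15] GROENEBOOM, P. and SHORACK, G. R. (1981). Large deviations of goodness of fit statistics and linear combinations of order statistics. *Ann. Probability* **9** 971–987.

[16] HÁJEK, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Ann. Statist.* **2** 75–83.

[17] KESTER, A. D. M. (1985). *Some Large Deviation Results in Statistics.* CWI Tract 18, Amsterdam.

[18] KESTER, A. D. M. and KALLENBERG, W. C. M. (1986). Large deviations of estimators. *Ann. Statist.* **14** 648–664.

[19] MCCANN, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* **128** 153–179.

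[20] MIAO, Y. and MA, M. (2021). Some limit behavior for linear combinations of order statistics. *Kybernetika* **57** 970–988.

[21] MUCKENHOUPT, B. (1972). Hardy's inequality with weights. *Studia Math.* **44** 31–38.

[22] NIKITIN, YA. YU. (1995). *Asymptotic Efficiency of Nonparametric Tests.* Cambridge Univ. Press.

[23] PRÉKOPA, A. (1971). Logarithmic concave measures with application to stochastic programming. *Acta Sci. Math. (Szeged)* **32** 301–316.

[24] RAGHAVACHARI, M. (1970). On a theorem of Bahadur on the rate of convergence of test statistics. *Ann. Math. Statist.* **41** 1695–1699.
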